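\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\DV}{\Delta\mathrm{VaR}^{L,S}_\alpha}
\newcommand{\Lloc}{\mathcal{L}_{\mathrm{loc}}}
\newcommand{\Sloc}{\mathcal{S}_{\mathrm{loc}}}

\title{Converse Theorems for the Sensitivity of Value at Risk and for the Single-Loss Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two rules of operational risk management replace a loss by its mean. An independent added loss $S$ raises the value at risk (VaR) of a loss $L$ by about $\E[S]$, and the VaR of a compound sum exceeds its single-loss approximation by a multiple of the mean severity. For non-negative losses, we find necessary and sufficient conditions for both rules as the confidence level tends to one, without assuming smoothness or regular variation. For unbounded $L$ and non-lattice $S$ with finite mean, the first rule holds if and only if $L$ is locally long-tailed and the large values of $S$ are negligible in an explicit sense. We also characterize the other finite limits when $S$ is bounded or strong subexponential. For a heavy-tailed non-lattice severity and a light-tailed frequency that can exceed one, the error of the single-loss approximation has a finite limit if and only if the severity is second-order subexponential or belongs to an exceptional family with tail index exactly $1/2$. In this family the mean is infinite, and the limit is expressed through its finite part.
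\end{abstract}

\section{Introduction}\label{sec_intro}

The capital held against a loss $L$ is often set by its value at risk (VaR) at a confidence level $\alpha$ close to one. When a further loss $S$ is added, the capital changes by
\begin{equation}
\DV=\VaR_\alpha(L+S)-\VaR_\alpha(L).
\end{equation}
Kato (2017) proved that $\DV\to\E[S]$ as $\alpha\to1$ if $L$ and $S$ are independent and regularly varying, their tail indices $\beta$ and $\gamma$ satisfy $\gamma>\beta+1$, and $L$ has an eventually non-increasing density. We call this conclusion the expected loss (EL) rule. Our aim is to determine when rules of this kind are true.

A second such rule is used in the loss distribution approach to operational risk. There the annual loss is a compound sum $Z=X_1+\dots+X_N$ of independent copies of a severity $X$. The single-loss approximation of B\"ocker and Kl\"uppelberg (2005) replaces $\VaR_\alpha(Z)$ by a quantile of $X$, with error
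\begin{equation}
D_\alpha=\VaR_\alpha(Z)-\VaR_{1-(1-\alpha)/\E[N]}(X).
\end{equation}
If the largest loss is viewed as $L$ and the remaining losses as $S$, the EL rule suggests the mean correction $D_\alpha\to\E[X]\,\E[N(N-1)]/\E[N]$.

Both rules are applied far beyond the range of the data, and their proofs assume that the distribution is smooth there. One would like to know whether smoothness is really needed, and whether some other constant could be the correct charge for a less regular model. For non-negative losses we give the following answers.
\begin{itemize}
\item[(a)] Let $L$ be unbounded, and let $S$ be independent of $L$ and non-lattice with finite mean. If the EL rule holds for this one $S$, then the distribution of $L$ is asymptotically uniform on intervals of fixed length. This property and a condition on the large values of $S$ are together necessary and sufficient (Theorem \ref{th_EL}).
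\item[(b)] If this $S$ is bounded, every limit of $\DV$ is an entropic premium whose parameter depends only on $L$. If $S$ is strong subexponential, a finite limit above $\E[S]$ occurs exactly when the local probabilities of $L$ are asymptotically proportional to the tail of $S$ (Theorem \ref{th_other}).
\item[(c)] Let $X$ be heavy-tailed and non-lattice, and let $N$ be light-tailed with $P(N\ge2)>0$. We find all severities for which $D_\alpha$ has a finite limit, and we compute the limit. They form two families, neither of which depends on $N$. In the first the mean correction holds. In the second the tail index is exactly $1/2$ (Theorem \ref{th_SLA}).
\end{itemize}

Most earlier work gives sufficient conditions. Kato (2018) extended the EL rule to spectral risk measures. A mean correction was proposed by B\"ocker and Sprittulla (2006). For smooth severities the form above follows from the expansions of Omey and Willekens (1986, 1987); see also Sahay et al.\ (2007), Degen et al.\ (2010) and Hern\'andez et al.\ (2012). For regularly varying densities with infinite mean, the coefficient of the leading correction vanishes at tail index $1/2$ (Omey and Willekens 1986; see also Geluk 1996). So this index was known to be special for smooth models. Result (c) shows that there is no other exception among heavy-tailed non-lattice laws.

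The closest converse that we know is due to Lin (2012). He deduces second-order subexponentiality from the mean-corrected tail expansion of $Z$, assuming that $X$ has a finite mean, is locally subexponential, and satisfies $P(X>x)^2=o(P(x<X\le x+1))$. Watanabe (2020) proves the analogue for infinitely divisible laws under the same hypotheses. For self-decomposable laws and two summands, he obtains the local regularity from unimodality. Result (c) needs none of Lin's three hypotheses, and it does not assume the value of the limit. It is a second-order counterpart of the characterization of subexponentiality by compound sums (Embrechts et al.\ 1979) and of the theorem that a limit of $P(X_1+X_2>x)/P(X>x)$ must equal $2$ for heavy tails (Foss and Korshunov 2007).

We study limits of normalized translates of a distribution, as in the proof of the renewal theorem in Feller (1971, Chapter XI). Without tail assumptions, mass can arrive from far away, so these limits satisfy only a convolution inequality. When the limiting charge is the mean, the associated random walk is recurrent and the inequality is enough. At tail index $1/2$ the walk is transient, and a separate argument is needed.

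Section \ref{sec_model} fixes the notation. Section \ref{sec_basic} gives rough bounds in terms of ruin probabilities. The main results are stated in Section \ref{sec_main} and illustrated in Section \ref{sec_ex}, and Section \ref{sec_conc} lists what remains open. Section \ref{sec_CVaR} treats conditional VaR, and Section \ref{sec_proofs} contains the proofs.

\section{Notation and Model Settings}\label{sec_model}

We write $F_X$ for the distribution of a random variable $X$, and we set $\VaR_\alpha(X)=\inf\{x:P(X\le x)\ge\alpha\}$. For a measure $F$ on $\R$ put
\[
\bar F(x)=F(x,\infty),\qquad p_F(x)=F(x,x+1],
\]
and abbreviate $p_{F_X}$ to $p_X$. Unless stated otherwise, limits are taken as $x\to\infty$ or $\alpha\to1$. A random variable belongs to a class if its distribution does.

We call $X$ \emph{non-lattice} if it is not concentrated on any set $a+d\mathbb Z$, \emph{heavy-tailed} if $\E[e^{\varepsilon X}]=\infty$ for all $\varepsilon>0$, and \emph{long-tailed} if $\bar F_X(x+1)\sim\bar F_X(x)$. We use the following classes.
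\begin{itemize}
\item $F\in\Lloc$ (\emph{locally long-tailed}) if $p_F$ is eventually positive and
\[
F(x+s,x+t]/p_F(x)\to t-s\quad\text{for all }s<t.
\]
By monotonicity, the convergence is locally uniform in $s$ and $t$.
\item A distribution $F$ on $[0,\infty)$ is in $\Sloc$ (\emph{locally subexponential}) if $F\in\Lloc$ and $F^{*2}(x,x+t]\sim2F(x,x+t]$ for all $t>0$; see Asmussen et al.\ (2003).
\item For $b\in\R$, we write $F\in\mathcal S_2(b)$ if $F\in\Sloc$ and
\begin{equation}
\overline{F^{*2}}(x)=2\bar F(x)+(2b+o(1))p_F(x).
\end{equation}
When $b$ is the mean of $F$, this is the \emph{second-order subexponentiality} of Lin (2012). It holds for lognormal laws, heavy-tailed Weibull laws and Pareto laws with finite mean.
\item A variable $S\ge0$ is in $\mathcal S^*$ (\emph{strong subexponential}) if it is long-tailed, $\E[S]<\infty$, and $\int_0^x\bar F_S(x-y)\bar F_S(y)dy\sim2\E[S]\bar F_S(x)$. Regularly varying laws with finite mean are in $\mathcal S^*$ (Kl\"uppelberg 1988).
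\end{itemize}

Our two models are as follows.
\begin{description}
\item[\mbox{[A1]}] $L$ and $S$ are independent and non-negative, $L$ is unbounded, and $S$ is non-lattice.
\item[\mbox{[A2]}] $X,X_1,X_2,\dots$ are i.i.d., non-negative, heavy-tailed and non-lattice. The count $N$ is independent of them, $P(N\ge2)>0$, and $\E[z^N]<\infty$ for some $z>1$.
\end{description}
Under [A2] we put $\lambda_j=\E[N(N-1)\cdots(N-j+1)]$. For a Poisson count with mean $\lambda$ we have $\lambda_j=\lambda^j$.

\section{Basic Results on the Asymptotic Behavior of $\DV$}\label{sec_basic}

Let $S_1,S_2,\dots$ be independent copies of $S$, and define
\[
M_c=\sup_{n\ge0}\sum_{i=1}^n(S_i-c),\qquad\psi_c(u)=P(M_c>u).
\]
Thus $\psi_c(u)$ is the ruin probability of a business with annual loss $S$, annual premium $c$ and initial capital $u$.

\begin{proposition}\label{prop_ruin}
Assume {\rm[A1]}.
\begin{itemize}
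\item[\rm(i)] If $\DV\le c$ for all $\alpha$ near one, then $\bar F_L(x+u)\ge\bar F_L(x)\psi_c(u)$ for all large $x$ and all $u\ge0$.
\item[\rm(ii)] If $\DV\ge c>\E[S]$ for all $\alpha$ near one, then $\bar F_L(x+u)\le\psi_c(u)$ for all large $x$ and all $u\ge0$.
\item[\rm(iii)] We always have $\limsup\DV\ge\E[S]$. If $\E[L^q]=\infty$ and $\E[S^{q+1}]<\infty$ for some $q>0$, then $\liminf\DV\le\E[S]$.
\end{itemize}
\end{proposition}

This explains the threshold $\gamma>\beta+1$: the supremum of a random walk has one moment fewer than its steps. Beyond the threshold, $\E[S]$ is the only possible limit, although a limit need not exist.

\begin{remark}
Every $c$ with $\E[S]<c<\operatorname{ess\,sup}S$ is the limit for some $L$. Indeed, if $L$ has the law of $M_c$, then so does $(L+S-c)^+$ by Lindley's equation. Hence $\DV=c$ for all $\alpha$ near one.
\end{remark}

\section{Main Results}\label{sec_main}

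The following condition says that $S$ rarely carries the total loss across a high level from far below.
\begin{description}
\item[\mbox{[A3]}] $\displaystyle\lim_{K\to\infty}\limsup_{x\to\infty}\frac{P(L\le x-K,\ L+S>x)}{p_L(x)}=0$.
\end{description}

\begin{theorem}\label{th_EL}
Assume {\rm[A1]} and $\E[S]<\infty$. Then $\DV\to\E[S]$ if and only if $L\in\Lloc$ and {\rm[A3]} holds.

For $L\in\Lloc$, condition {\rm[A3]} implies $\bar F_S(x)=o(p_L(x))$. The two are equivalent if in addition $\sup_{x/2\le y\le x}p_L(y)=O(p_L(x))$.
\end{theorem}

So the EL rule can hold without regular variation or a monotone density, but it forces local smoothness of $L$. Since [A3] is trivial for bounded $S$, the rule for one non-lattice added loss implies the rule for every bounded non-lattice one.

To describe the other limits, put $\mathcal L_0=\Lloc$. For $0<\theta\le\infty$, write $L\in\mathcal L_\theta$ if $\bar F_L(x+t)/\bar F_L(x)\to e^{-\theta t}$ for all $t>0$. The entropic premium is $e_\theta(S)=\theta^{-1}\log\E[e^{\theta S}]$, with $e_0(S)=\E[S]$ and $e_\infty(S)=\operatorname{ess\,sup}S$.

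\begin{theorem}\label{th_other}
Assume {\rm[A1]}.
\begin{itemize}
\item[\rm(i)] Let $S$ be bounded. Then $\DV$ converges if and only if $L\in\mathcal L_\theta$ for some $\theta\in[0,\infty]$, and the limit is $e_\theta(S)$.
\item[\rm(ii)] Let $S\in\mathcal S^*$ and $\E[S]<c<\infty$. Then $\DV\to c$ if and only if
\begin{equation}\label{eq_local}
P(x<L\le x+t)\sim\frac{t\,\bar F_S(x)}{c-\E[S]}\quad\text{for all }t>0.
\end{equation}
\end{itemize}
\end{theorem}

For $L=M_c$, relation (\ref{eq_local}) is the local limit theorem of Asmussen et al.\ (2002). Proposition \ref{prop_ruin}(iii), Theorem \ref{th_EL} and Theorem \ref{th_other}(ii) together describe all finite limits under [A1] when $S$ is regularly varying.

\begin{remark}
In the setting of Kato (2017), suppose that $\gamma=\beta+1$ and $x\bar F_S(x)/\bar F_L(x)\to k>0$, with $S$ non-lattice. Then $L\in\Lloc$ and $p_L(x)\sim\beta\bar F_L(x)/x$, so Theorem \ref{th_other}(ii) gives the limit $\E[S]+k/\beta$. Theorem 1(ii) of that paper gives $k/\beta$ at this endpoint, and the term $\E[S]$ should be added there.
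\end{remark}

Our principal result concerns compound sums. Here the unknown distribution governs both the large loss and the added losses.

\begin{theorem}\label{th_SLA}
Assume {\rm[A2]}. Then $D_\alpha$ has a finite limit if and only if $X\in\mathcal S_2(b)$ for some $b\in\R$. In that case exactly one of the following holds.
\begin{itemize}
\item[\rm(i)] $\E[X]$ is finite, $b=\E[X]$, and $D_\alpha\to(\lambda_2/\lambda_1)\E[X]$.
\item[\rm(ii)] There is $a>0$ such that $P(x<X\le x+t)\sim\frac12at\,x^{-3/2}$ for all $t>0$, and
\begin{equation}\label{eq_half}
b=\lim_{s\downarrow0}\int_0^\infty e^{-sx}\Big(\bar F_X(x)-\frac a{\sqrt x}\Big)dx,\qquad
D_\alpha\to\frac{\lambda_2}{\lambda_1}\,b-\frac{\pi a^2\lambda_3}{6\lambda_1}.
\end{equation}
\end{itemize}
\end{theorem}

Thus, under [A2], the mean correction is valid exactly for second-order subexponential severities. If it is valid for one frequency distribution, it is valid for all those allowed by [A2]. In case (ii), $b$ is the finite part of the divergent integral $\E[X]=\int_0^\infty\bar F_X(x)dx$, and it can be negative.

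\section{Examples}\label{sec_ex}

\subsection{The case of tail index $1/2$}

The numerical study of Kato (2017) uses a generalized Pareto severity with shape parameter $2$, which falls under Theorem \ref{th_SLA}(ii). Let $\bar F_i(x)=(1+x/\tau_i)^{-1/2}$. Direct integration gives
\[
\overline{F_i*F_j}(x)-\bar F_i(x)-\bar F_j(x)=-\frac{\tau_j\bar F_i(x)+\tau_i\bar F_j(x)}{x+\tau_i+\tau_j}.
\]
A finite mixture $\sum w_iF_i$ has a regularly varying density, so it is in $\Sloc$ (Asmussen et al.\ 2003, Proposition 9). By the display it is in $\mathcal S_2(b)$, with $b=-2\sum w_i\tau_i$ and $a=\sum w_i\sqrt{\tau_i}$.

Let $L$ and $S$ be independent compound Poisson sums, each with intensity $\lambda$, whose severities have parameters $\tau$ and $k^2\tau$. Then $L+S$ is compound Poisson with a mixed severity. With $u=1-\alpha$, formula (\ref{eq_half}) yields
\begin{align*}
\VaR_\alpha(L)/\tau&=\lambda^2(u^{-2}-\pi/6)-1-2\lambda+o(1),\\
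\VaR_\alpha(L+S)/\tau&=(1+k)^2\lambda^2(u^{-2}-\pi/6)-(1-k+k^2)-2\lambda(1+k^2)+o(1).
\end{align*}
The first-order approximation of $\DV$ therefore has relative error
\begin{equation}\label{eq_err}
\frac{\{(1+k)^2-1\}\VaR_\alpha(L)}{\DV}-1\sim-\frac{(4\lambda+3)u^2}{(2+k)\lambda^2}.
\end{equation}
Kato (2017, Table 3) computed the left-hand side by numerical integration. Table \ref{tab} shows that (\ref{eq_err}) reproduces those residuals to within $4\%$.

\begin{table}[h]
\centering
\caption{Relative errors, in units of $10^{-7}$, for $\lambda=10$ and $\alpha=0.999$.}\label{tab}
\begin{tabular}{lccccc}\hline
$k^2$&$0.01$&$0.1$&$1$&$10$&$100$\\\hline
Kato (2017)&$-2.05$&$-1.85$&$-1.43$&$-0.851$&$-0.346$\\
Formula (\ref{eq_err})&$-2.05$&$-1.86$&$-1.43$&$-0.833$&$-0.358$\\\hline
\end{tabular}
\end{table}

\subsection{The case of an oscillating density}

Let $L$ have a density proportional to $x^{-2}(2+\sin2\pi x)$ on $[1,\infty)$. Its tail is regularly varying, but $L\notin\Lloc$. By Proposition \ref{prop_ruin}(iii) and Theorem \ref{th_EL}, $\DV$ has no limit for any independent non-lattice $S\ge0$ with finite variance.

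If instead $S$ is uniform on $\{0,2\}$, then $\bar F_{L+S}(x+1)-\bar F_L(x)=O(x^{-3})$, and Lemma \ref{lem_shift}(i) below gives $\DV\to1=\E[S]$. So Theorem \ref{th_EL} needs the non-lattice assumption.

\subsection{The case of a lattice severity}

Let $X$ have the generating function $g(z)=z+\frac12(1-z)^{3/2}$. It is heavy-tailed with mean one. Since $g(z)^2-2zg(z)$ is a cubic polynomial, $P(X_1+X_2=n)=2P(X=n-1)$ for $n\ge4$. For $N=2$ we get $D_\alpha=1$ for all $\alpha$ near one, although $X\notin\Lloc$. So Theorem \ref{th_SLA} also needs the non-lattice assumption.

\section{Concluding Remarks}\label{sec_conc}

Under [A1] and [A2] respectively, the EL rule and the mean correction each imply the local smoothness that is usually assumed in order to prove them. Under [A2], a constant other than the mean correction can occur only at tail index $1/2$.

We have not classified the finite limits above $\E[S]$ for unbounded $S\notin\mathcal S^*$, or the limits of $D_\alpha$ for light-tailed severities. Converse theorems for the regimes in which $\DV$ diverges are also left open. Finally, we use $S\ge0$ throughout, so positions that can make large gains are not covered.

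\appendix
\section{Appendix}

\subsection{Conditional VaR}\label{sec_CVaR}

Kato (2017) also asked about the increment of conditional VaR, and Kato (2018) gave sufficient conditions for its convergence. Our method gives the exact condition for the EL rule. Let $\CVaR_\alpha(X)=(1-\alpha)^{-1}\int_\alpha^1\VaR_u(X)du$.

\begin{theorem}\label{th_CVaR}
Assume {\rm[A1]} and $\E[L+S]<\infty$. Then $\CVaR_\alpha(L+S)-\CVaR_\alpha(L)\to\E[S]$ if and only if $L$ is long-tailed and $\E[(L+S-x)^+;L\le x]=o(\bar F_L(x))$.
\end{theorem}

\subsection{Proofs}\label{sec_proofs}

We use three known results. In the first two, $\eta$ is a non-lattice distribution on $\R$.
\begin{description}
\item[(F1)] If $\eta$ has mean zero, the random walk with step law $\eta$ almost surely visits every open interval infinitely often (Chung and Fuchs 1951).
\item[(F2)] A locally finite measure $\nu\ge0$ with $\nu*\eta=\nu$ is a non-negative combination of the measures $e^{-\vartheta y}dy$, where $\vartheta$ runs over the real roots of $\int e^{\vartheta t}\eta(dt)=1$ (Deny 1960). There are at most two roots.
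\item[(F3)] Let $N$ be as in [A2], and let $X\ge0$ be in $\Lloc$. Then $X\in\Sloc$ if and only if $P(x<Z\le x+t)\sim\lambda_1t\,p_X(x)$ for all $t>0$ (Asmussen et al.\ 2003, Theorem 2). The ``only if'' part does not need $P(N\ge2)>0$.
\end{description}

Put $T_xF(B)=F(x+B)$. Convergence of measures is vague convergence, and $C$ denotes a constant that may change from line to line.

In the first two lemmas, $F$ and $G$ are measures on $\R$ whose tails are finite and positive everywhere. We call $G$ a \emph{$c$-shift} of $F$ if, for each $\varepsilon>0$ and all large $x$,
\begin{equation}\label{eq_shift}
\bar F(x+\varepsilon)\le\bar G(x+c)\le\bar F(x-\varepsilon).
\end{equation}
Taking differences, we then have, for fixed $s<t$ and large $x$,
\begin{equation}\label{eq_int}
T_xF(s+\varepsilon,t-\varepsilon]\le T_{x+c}G(s,t]\le T_xF(s-\varepsilon,t+\varepsilon].
\end{equation}

\begin{lemma}\label{lem_shift}
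Let $q_F(u)=\inf\{x:\bar F(x)\le u\}$.
\begin{itemize}
\item[\rm(i)] $q_G(u)-q_F(u)\to c$ as $u\downarrow0$ if and only if $G$ is a $c$-shift of $F$.
\item[\rm(ii)] If $G$ is a $c$-shift of $F$, $x_n\to\infty$, $\rho_n>0$ and $T_{x_n}F/\rho_n\to\nu$, then $T_{x_n+c}G/\rho_n\to\nu$.
\item[\rm(iii)] If $F\in\Lloc$, then $G$ is a $c$-shift of $F$ if and only if $\bar G-\bar F=(c+o(1))p_F$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $q_F(u)\le x$ if and only if $\bar F(x)\le u$. Hence, for $d\in\R$,
\begin{equation}\label{eq_dual}
q_G(u)\le q_F(u)+d\text{ for small }u\iff\bar G(x+d)\le\bar F(x)\text{ for large }x.
\end{equation}
To see this, take $u=\bar F(x)$ in one direction and $x=q_F(u)$ in the other. Applying (\ref{eq_dual}) also with $F$ and $G$ interchanged gives (i). Assertion (ii) follows from (\ref{eq_int}). Assertion (iii) follows from $\bar F(x-c\pm\varepsilon)-\bar F(x)=(c\mp\varepsilon+o(1))p_F(x)$.
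\end{proof}

\begin{lemma}\label{lem_rigid}
Let $G$ be a $c$-shift of $F$, let $\mu$ be a non-lattice distribution, and suppose that $\eta=T_c\mu$ charges both $(-\infty,0)$ and $(0,\infty)$. Suppose that for each $K>0$ and all large $x$,
\begin{equation}\label{eq_dom}
T_xG(B)\ge\int_{[-K,K]}\mu(B-y)\,T_xF(dy)\quad\text{for all Borel }B\subset[-K,K].
\end{equation}
\begin{itemize}
\item[\rm(i)] $p_F$ is eventually positive, and $T_xF[-K,K]=O(p_F(x))$ for each $K$. Every limit point $\nu$ of $T_xF/p_F(x)$ satisfies $\nu(0,1)\le1\le\nu[0,1]$ and $\nu*\eta\le\nu$.
\item[\rm(ii)] If $c$ is the mean of $\mu$, then $F\in\Lloc$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $I_\delta=(-\delta,\delta)$. Let $\Gamma$ be the set of $t\in\R$ with the following property: whenever $0<\delta<\delta'$, there is $C$ such that
\[
F(x+I_\delta)\le C\,F(x+t+I_{\delta'})\quad\text{for all large }x.
\]
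By inserting a radius between $\delta$ and $\delta'$, we see that $\Gamma$ is a closed additive semigroup. Let $t\in\operatorname{supp}\eta$ and $\varepsilon=(\delta'-\delta)/3$. For large $x$, (\ref{eq_dom}) and (\ref{eq_int}) give
\[
\eta(t+I_\varepsilon)F(x+I_\delta)\le G(x+c+t+I_{\delta+\varepsilon})\le F(x+t+I_{\delta'}),
\]
so $t\in\Gamma$. A closed subsemigroup of $\R$ with elements of both signs is a group. Since $\eta$ is non-lattice, $\Gamma=\R$.

Cover $[-K,K]$ by finitely many intervals $y+I_{1/4}$, and use $1/2-y\in\Gamma$ with $\delta'=1/2$. This gives $T_xF[-K,K]\le Cp_F(x)$ for large $x$. If $p_F(x)=0$ for a large $x$, the case $K=2$ gives $p_F(x+1)=0$. By induction $\bar F(x)=0$, which is excluded.

Now let $T_{x_n}F/p_F(x_n)\to\nu$. The bounds on $\nu(0,1)$ and $\nu[0,1]$ follow from the normalization. Let $g\ge0$ be continuous with compact support. By Lemma \ref{lem_shift}(ii) and (\ref{eq_dom}), for all large $K$,
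\[
\int g\,d\nu=\lim_n\frac{\int g\,d(T_{x_n+c}G)}{p_F(x_n)}\ge\int_{(-K,K)}\int g(y+t)\,\eta(dt)\,\nu(dy).
\]
Letting $K\to\infty$ gives $\nu\ge\nu*\eta$.

(ii) With $\nu$ and $g$ as above, the function $U(z)=\int g(z+y)\nu(dy)$ is continuous and non-negative, and $\int U(z+t)\eta(dt)\le U(z)$. Evaluated along the random walk with step law $\eta$, it is a non-negative supermartingale, so it converges almost surely. By (F1), $U$ is constant. Hence $\nu$ is translation invariant, and by the normalization it is Lebesgue measure. By (i), every sequence $x_n\to\infty$ has a subsequence along which a limit exists. Thus $F\in\Lloc$.
\end{proof}

The next two lemmas concern compound sums. Put $F=F_X$, $p=p_X$ and
\[
r(x)=\overline{F^{*2}}(x)-2\bar F(x),\qquad R(x)=\bar F_Z(x)-\lambda_1\bar F(x)\qquad(x\ge0),
\]
with $r=R=0$ on $(-\infty,0)$. Let $\varphi(s)=1-\E[e^{-sX}]$, and let a hat denote the Laplace transform. For a power series $W(z)=\sum w_kz^k$ with radius of convergence greater than one, put $W(F)=\sum w_kF^{*k}$. The factorization below is in the spirit of Gr\"ubel (1987).

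\begin{lemma}\label{lem_factor}
Assume {\rm[A2]}, and define $Q$ by $\E[z^N]-1+\lambda_1(1-z)=(1-z)^2Q(z)$. The power series of $Q$ and $1/Q$ have radii of convergence greater than one. Moreover $Q(1)=\lambda_2/2$, $Q'(1)=\lambda_3/6$, and
\begin{equation}\label{eq_factor}
\hat r(s)=-\varphi(s)^2/s,\qquad R=r*Q(F),\qquad r=R*(1/Q)(F).
\end{equation}
\end{lemma}

\begin{proof}
Taylor expansion at $z=1$ shows that $Q$ is analytic on a disc of radius greater than one, and it gives $Q(1)>0$ and $Q'(1)$. We also have
\[
(1-z)Q(z)=\sum_{k\ge1}P(N>k)(1-z^k).
\]
Since $P(N>1)>0$, the real part is positive when $|z|\le1$ and $z\ne1$. So $Q$ has no zero in the closed unit disc.

The Laplace transform of $\bar F$ is $\varphi(s)/s$. The same formula for $F^{*2}$ and $F_Z$ gives $\hat r=-\varphi^2/s$ and $\hat R=\hat r\,Q(1-\varphi)$. The convolution identities follow, because the functions involved are bounded and right-continuous.
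\end{proof}

\begin{lemma}\label{lem_transfer}
Let $F\in\Sloc$ and let $W$ be as above. Let $h$ have bounded variation, vanish on $(-\infty,0)$, and satisfy $h/p\to\kappa\in\R$. Then $h$ is integrable and
\[
(h*W(F))(x)/p(x)\to\kappa W(1)+W'(1)\int_0^\infty h(y)dy.
\]
\end{lemma}

\begin{proof}
Since $p$ is integrable, so is $h$. By linearity we may assume $w_k\ge0$. By (F3), the measure $\omega=W(F)$ satisfies $\omega(x,x+t]=(tW'(1)+o(1))p(x)$. For a large integer $K$, split $\int h(x-y)\omega(dy)$ at $y=K$ and $y=x-K$. After division by $p(x)$, the outer parts tend to $\kappa\,\omega[0,K]$ and $W'(1)\int_0^Kh$.

In the middle part, use $|h|\le Cp$ and compare $\omega$ with $F$ on the intervals $(j,j+1]$, over each of which $p(x-y)$ varies by a bounded factor. With $C$ independent of $K$, this bounds the middle part in absolute value by
\begin{align*}
C\int_{(K,x-K+1]}p(x-y)F(dy)&\le C\,P(x<X_1+X_2\le x+1,\ X_1\wedge X_2>K-1)\\
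&=C\,(2\bar F(K-1)+o(1))\,p(x).
\end{align*}
The last step uses $F\in\Sloc$. Let $K\to\infty$.
\end{proof}

We first prove the results on $L$ and $S$. Until the end of the proof of Theorem \ref{th_other}, we put $F=F_L$, $G=F_{L+S}$, $\mu=F_S$, $p=p_L$ and $m=\E[S]$. Condition (\ref{eq_dom}) holds because $G=F*\mu$. We also put
\[
J(x)=\bar G(x)-\bar F(x)=\int_{[0,x]}\bar F_S(x-y)F(dy),\qquad m_K=\int_0^K\bar F_S(y)dy.
\]
If $F\in\Lloc$, then
\begin{equation}\label{eq_near}
J(x)=(m_K+o(1))p(x)+P(L\le x-K,\ L+S>x).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop_ruin}]
Let $V_n=x+u-\sum_{i\le n}(S_i-c)$ and $\sigma=\inf\{n:V_n<x\}$, so that $P(\sigma<\infty)=\psi_c(u)$. In case (i), (\ref{eq_dual}) gives $\E[\bar F(y+c-S)]\le\bar F(y)$ for large $y$. For large $x$, the process $\bar F(V_{n\wedge\sigma})$ is therefore a supermartingale, and (i) follows. In case (ii) it is a bounded submartingale and $V_n\to\infty$, so
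\begin{equation}\label{eq_sub}
\bar F(x+u)\le\E[\bar F(V_\sigma);\sigma<\infty]\le\psi_c(u).
\end{equation}
If $c<m$, then $\psi_c\equiv1$ and the conclusion of (i) is impossible. If $c>m$ and $\E[S^{q+1}]<\infty$, then $\E[M_c^q]<\infty$ (Kiefer and Wolfowitz 1956), and the conclusion of (ii) implies $\E[L^q]<\infty$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_EL}]
If $\DV\to m$, then $F\in\Lloc$ by Lemmas \ref{lem_shift}(i) and \ref{lem_rigid}(ii). For $F\in\Lloc$, Lemma \ref{lem_shift} shows that $\DV\to m$ if and only if $J/p\to m$. By (\ref{eq_near}), this is equivalent to [A3].

The numerator in [A3] is at least $P(L\le x-K)\bar F_S(x)$, so [A3] implies $\bar F_S=o(p)$. Under the additional condition and for integer $K$, the numerator is at most $\bar F_S(x/2-1)+Cp(x)\sum_{j\ge K}\bar F_S(j)$. Since $p(x/2-1)=O(p(x))$, the converse follows.
\end{proof}

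\begin{proof}[Proof of Theorem \ref{th_other}(i)]
The map $\theta\mapsto e_\theta(S)$ is an increasing bijection from $[0,\infty]$ onto $[m,\operatorname{ess\,sup}S]$. By Proposition \ref{prop_ruin}(iii), every limit lies in this interval. So it suffices to show, for $c=e_\theta(S)$, that $G$ is a $c$-shift of $F$ if and only if $F\in\mathcal L_\theta$. The case $\theta=0$ is Theorem \ref{th_EL}.

Let $0<\theta<\infty$ and $\xi=S-c$. If $F\in\mathcal L_\theta$, then $\bar G(x+c)/\bar F(x)\to\E[e^{\theta\xi}]=1$, which gives (\ref{eq_shift}). Conversely, assume (\ref{eq_shift}), and let $T_{x_n}F/p(x_n)\to\nu$ as in Lemma \ref{lem_rigid}(i). Since $\xi$ is bounded, Lemma \ref{lem_shift}(ii) gives $\nu*\eta=\nu$. By (F2), $\nu(dy)=(A+Be^{-\theta y})dy$. Therefore
\[
\frac{\bar G(x_n+c)-\bar F(x_n)}{p(x_n)}\to\E\Big[\int_{-\xi}^0(A+Be^{-\theta y})dy\Big]=A(m-c).
\]
By (\ref{eq_shift}), the limit is at most $\nu[-\varepsilon,\varepsilon]$ in absolute value for every $\varepsilon>0$. So $A=0$, and $p(x+t)/p(x)\to e^{-\theta t}$. Summing over $x,x+1,\dots$ gives $F\in\mathcal L_\theta$.

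Let $\theta=\infty$. If $F\in\mathcal L_\infty$, then for large $x$,
\[
\bar F(x)\ge\bar G(x+c)\ge P(S>c-\varepsilon/2)\bar F(x+\varepsilon/2)\ge\bar F(x+\varepsilon).
\]
Conversely, let $\DV\to c$ and fix $t>0$. Take a finite $\vartheta>0$ so large that $c'=e_\vartheta(S)\ge c-t$, and apply (\ref{eq_sub}) with premium $c'$ and $u=t$. We have $V_\sigma\ge x-t$, and Lundberg's inequality gives $\psi_{c'}(t)\le e^{-\vartheta t}$. Hence $\bar F(x+t)\le e^{-\vartheta t}\bar F(x-t)$ for large $x$. Since $\vartheta$ can be arbitrarily large, $F\in\mathcal L_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_other}(ii)]
Suppose that $\DV\to c$. By (\ref{eq_shift}) and Lemma \ref{lem_rigid}(i), $J=O(p)$. For fixed $A>0$, conditioning on $L$ gives
\[
P(L\le x-K,\ |L+S-c-x|\le A)\le J(x)\sup_{z\ge K}\frac{P(|S-c-z|\le A)}{\bar F_S(z)}.
\]
The supremum tends to zero as $K\to\infty$, because $S$ is long-tailed. Values $L>x+c+A$ do not contribute to $T_{x+c}G[-A,A]$ at all. Hence the mass discarded in the proof of Lemma \ref{lem_rigid}(i) is negligible, and every limit point satisfies $\nu*\eta=\nu$. Since $S$ is heavy-tailed and $m<c$, the only root in (F2) is zero. Thus $F\in\Lloc$.

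Relation (\ref{eq_local}) also implies $F\in\Lloc$. By Lemma \ref{lem_shift}, it remains to show for $F\in\Lloc$ that $J/p\to c$ if and only if $p/\bar F_S\to1/(c-m)$. By (\ref{eq_near}),
\begin{equation}\label{eq_three}
J(x)=(m_K+o(1))p(x)+(F[0,K]+o(1))\bar F_S(x)+J_K(x),
\end{equation}
where $J_K$ is the part of the integral $J$ over $(K,x-K]$. Put $H(x)=\sup_{0\le z\le x}p(z)/\bar F_S(z)$. By Fubini's theorem and $S\in\mathcal S^*$,
\[
0\le J_K(x)\le\int_{K-1}^{x-K}\bar F_S(x-1-z)p(z)dz\le H(x)\{2(m-m_{K-1})+o(1)\}\bar F_S(x).
\]
If $J/p\to c$ and $K$ is large, (\ref{eq_three}) gives $p(x)/\bar F_S(x)\le C+H(x)/2$ for large $x$, so $H$ is bounded. If $p/\bar F_S$ converges, $H$ is again bounded. In both cases, letting $K\to\infty$ in (\ref{eq_three}) gives $J=mp+(1+o(1))\bar F_S$. The equivalence follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_CVaR}]
Now take $F(dy)=\bar F_L(y)dy$ and $G(dy)=\bar F_{L+S}(y)dy$ on $\R$. Then $G=F*F_S$ and $\bar F(x)=\E[(L-x)^+]$. We have
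\[
\CVaR_\alpha(L)=\min_x\{x+\bar F(x)/(1-\alpha)\},
\]
and every $\alpha$-quantile of $L$ is a minimizer (Rockafellar and Uryasev 2002). The same holds for $L+S$ and $G$. It follows that $\CVaR_\alpha(L+S)\le\CVaR_\alpha(L)+d$ for $\alpha$ near one if and only if $\bar G(x+d)\le\bar F(x)$ for large $x$: take $\alpha=P(L+S\le x+d)$ in one direction and $x=\VaR_\alpha(L)$ in the other. The roles of $L$ and $L+S$ can be interchanged. So the increment tends to $m$ if and only if $G$ is an $m$-shift of $F$.

By Lemmas \ref{lem_rigid}(ii) and \ref{lem_shift}(iii), this holds if and only if $F\in\Lloc$ and $\bar G-\bar F\sim mp_F$. Since $\bar F_L$ is monotone, $F\in\Lloc$ means that $L$ is long-tailed, and then $p_F\sim\bar F_L$. Finally, $\bar G(x)-\bar F(x)=m\bar F_L(x)+\E[(L+S-x)^+;L\le x]$.
\end{proof}

We turn to Theorem \ref{th_SLA}, with $F=F_X$ and $p=p_X$ as in Lemma \ref{lem_factor}. Let $N'$ be independent of the severities, with $P(N'=n-1)=nP(N=n)/\lambda_1$. Let $\mu$ be the law of $Y=X_1+\dots+X_{N'}$, which is independent of $X$. This law is non-lattice because $P(N'\ge1)>0$.

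Condition (\ref{eq_dom}) holds for the pair $(\lambda_1F,F_Z)$ and this $\mu$. Indeed, for $x>3K$ the events $\{i\le N,\ |X_i-x|\le K,\ Z\in x+B\}$ are disjoint, and their probabilities add up to the right-hand side.

In the next three propositions we assume [A2] and $D_\alpha\to c\in\R$. By Lemma \ref{lem_shift}(i), $F_Z$ is then a $c$-shift of $\lambda_1F$. With $K_0=|c|+1$, it follows that
\begin{equation}\label{eq_Rbound}
|R(x)|\le\lambda_1F(x-K_0,x+K_0]\quad\text{for large }x.
\end{equation}
Put $\|h\|_*=\sum_{j\ge0}\sup_{[j,j+1]}|h|$. Then $\|R\|_*<\infty$. Since $r$ is the convolution of $R$ with a finite signed measure, also $\|r\|_*<\infty$.

\begin{proposition}\label{prop_dich}
We have $\int r=-\pi a^2$ for some $a\ge0$. If $a=0$, then $\E[X]<\infty$. If $a>0$, then $\bar F(x)\sim ax^{-1/2}$.
\end{proposition}

\begin{proof}
By (\ref{eq_factor}), $\varphi(s)^2/s\to-\int r$ as $s\downarrow0$, which defines $a$. If $a>0$, the Laplace transform $\varphi(s)/s$ of $\bar F$ is asymptotic to $a\sqrt{\pi/s}$. Karamata's Tauberian theorem for monotone functions (Feller 1971, XIII.5) gives $\bar F(x)\sim ax^{-1/2}$.

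If $a=0$, then $\int R=0$. By (\ref{eq_Rbound}) and Fubini's theorem,
\[
\frac{\varphi(s)^2}{s}Q(1-\varphi(s))=\int_0^\infty(1-e^{-sx})R(x)dx\le C(s+\varphi(s)).
\]
For small $s$ we have $s\le C\varphi(s)$, and $Q(1)>0$. Hence $\varphi(s)/s$ stays bounded as $s\downarrow0$, that is, $\E[X]<\infty$.
\end{proof}

\begin{proposition}\label{prop_mean}
If $\E[X]<\infty$, then $c=(\lambda_2/\lambda_1)\E[X]$ and $F\in\Lloc$.
\end{proposition}

\begin{proof}
Put $m=\E[Y]=(\lambda_2/\lambda_1)\E[X]$. By Lemma \ref{lem_rigid}(ii), it suffices to prove $c=m$.

Suppose that $c<m$, and take $c'$ with $\max\{c,0\}<c'<m$. For $x>0$,
\[
\int_x^\infty R(y)dy=\E\Big[(Z-x)^+-\sum_{i\le N}(X_i-x)^+\Big].
\]
The variable in brackets is non-negative. When exactly one summand exceeds $x$, it equals the sum of the others. So the integral is at least $(\lambda_1m+o(1))\bar F(x)$. On the other hand, $R(y)\le\lambda_1F(y-c',y]$ for large $y$, so the integral is at most $\lambda_1c'\bar F(x-c')$. Thus $\limsup\bar F(x)/\bar F(x-c')<1$, which is impossible for a heavy tail.

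Suppose that $c>m$, and take $m<c''<c'<c$. We use a test function whose expectation is dominated by large values of $X$, an idea of Rudin (1973) and Foss and Korshunov (2007). Fix $\delta>0$ so small that
\[
\zeta:=\E\big[(1+N')^2N'\{(\E[X]+\delta)(1+\delta)^{N'-1}-\E[X]\}\big]<c''-m.
\]
Let $0<\varepsilon\le1$. Since $X$ is heavy-tailed, by continuity there is $t>0$ such that $h(x)=\varepsilon(x\wedge t)$ satisfies
\begin{equation}\label{eq_delta}
\E[(1+X)(e^{h(X)}-1)]=\delta.
\end{equation}
The function $h$ is subadditive, so $\E[(1+N')^2Y(e^{h(Y)}-1)]\le\zeta$. For $A>1$ put $w(x)=((1+x)\wedge A)^2e^{h(x)}$. This function is bounded and non-decreasing, and
\[
w(x)\le(1+x)^2e^x,\qquad w(x+y)\le w(x)\Big(1+\frac y{1+x}\Big)^2e^{h(y)}.
\]
The constants below do not depend on $\varepsilon$ or $A$. Since $R(x)\ge\lambda_1F(x-c',x]$ for large $x$,
\begin{equation}\label{eq_low}
\int_0^\infty wR\,dx\ge\lambda_1c'\E[w(X)]-C.
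\end{equation}
Let $M$ be the largest summand of $Z$, with $M=0$ if $N=0$. Since $P(M>x)\le\lambda_1\bar F(x)$, we have $R(x)\le P(M\le x<Z)$. Summing over the position of the largest summand gives
\begin{align*}
\int_0^\infty wR\,dx\le\E[(Z-M)w(Z)]&\le\lambda_1\E[Yw(X+Y);\,Y\le N'X]\\
&\le\lambda_1\E[w(X)(\chi(X)+\zeta)],
\end{align*}
where $\chi(x)=\E[Y(1+\min\{N',Y/(1+x)\})^2]$. The function $\chi$ is bounded, does not depend on $\varepsilon$ or $A$, and tends to $m$. So the last bound is at most $\lambda_1c''\E[w(X)]+C$. Comparison with (\ref{eq_low}) gives $\E[w(X)]\le C$. Letting $A\to\infty$, we obtain $\E[(1+X)^2e^{h(X)}]\le C$. Splitting (\ref{eq_delta}) at $X=B$ now gives
\[
\delta\le(1+B)(e^{\varepsilon B}-1)+C/(1+B)\quad\text{for all }B>0.
\]
Letting $\varepsilon\to0$ and then $B\to\infty$ gives a contradiction.
\end{proof}

\begin{proposition}\label{prop_half}
If $a>0$, then $F(x,x+t]\sim\frac12at\,x^{-3/2}$ for all $t>0$. In particular, $F\in\Lloc$.
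\end{proposition}

\begin{proof}
Call sequences $x_n\to\infty$ and $\rho_n>0$ \emph{admissible} if $x_n^{-3/2}/\rho_n\to\kappa<\infty$ and, for all $n$ and all $y\ge0$,
\begin{equation}\label{eq_adm}
F[y,y+1]\le Cv_n(y),\qquad v_n(y)=\rho_n\max\Big\{1,\frac{1+x_n}{1+y}\Big\}^{3/2}.
\end{equation}
For such sequences $T_{x_n}F/\rho_n$ is relatively compact. Steps 1 and 2 show that its only limit point is $(a\kappa/2)\,dy$, and Step 3 deduces the proposition. Constants do not depend on $n$. We use that $v_n$ is non-increasing, that $v_n(y/k)\le k^{3/2}v_n(y)$ for $k\ge1$, and that $(1+y)^{-3/2}\le Cv_n(y)$.

\emph{Step 1: every limit point is a multiple of Lebesgue measure.} Pass to a subsequence with $T_{x_n}F/\rho_n\to\nu$. By (\ref{eq_adm}), $\sup_y\nu(y,y+1)<\infty$. If a sum of $k$ terms lies in $[y,y+1]$, one of the terms is at least $y/k$. Conditioning on the other terms gives
\begin{equation}\label{eq_pow}
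F^{*k}[y,y+1]\le Ck\,v_n(y/k)\le Ck^{5/2}v_n(y).
\end{equation}
If we also require that every sum of $k-1$ of the terms exceeds $A$, the bound is multiplied by $\overline{F^{*(k-1)}}(A)$. For a total near $x_n$, the rest of the event splits into $k$ disjoint parts, in each of which a specified set of $k-1$ terms has sum at most $A$. Letting $n\to\infty$ and then $A\to\infty$, we get
\begin{equation}\label{eq_powlim}
T_{x_n}F^{*k}/\rho_n\to k\,\nu*F^{*(k-1)}.
\end{equation}
By (\ref{eq_pow}) we may sum over $k$, so $T_{x_n}F_Z/\rho_n\to\lambda_1\nu*\mu$. Lemma \ref{lem_shift}(ii) now gives $\nu*T_c\mu=\nu$. By (F2) and the bound on $\nu$, we have $\nu(dy)=\ell\,dy$ for some $\ell\ge0$. The case $k=2$ of (\ref{eq_powlim}) then shows that
\begin{equation}\label{eq_flat}
r(x_n-y)-r(x_n)=o(\rho_n)\quad\text{for each }y\ge0.
\end{equation}

\emph{Step 2: the multiple is $a\kappa/2$.} By (\ref{eq_Rbound}) and (\ref{eq_adm}), $|R|\le Cv_n$ on $[0,\infty)$. By (\ref{eq_pow}), the signed measure $\omega=(1/Q)(F)$ satisfies $|\omega|[y,y+1]\le Cv_n(y)$. Splitting $r(y)=\int R(y-z)\omega(dz)$ at $z=y/2$ gives
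\[
|r(y)|\le Cv_n(y/2)\{|\omega|(\R)+\|R\|_*\}.
\]
In particular, on $[x_n/2,\infty)$ both $|r|$ and the $F$-mass of unit intervals are at most $C\rho_n$.

Differentiating $\hat r=-\varphi^2/s$ gives $2\hat r\varphi'=\hat r\varphi/s+\varphi\hat r'$. Here $\varphi'$ is the transform of $yF(dy)$, and $-\hat r'$ is the transform of $yr(y)$. By right-continuity, for every $x\ge0$,
\begin{align}
2\int_{[0,x]}r(x-y)\,yF(dy)={}&\int_0^xr(x-y)\bar F(y)dy\nonumber\\
&+\Big\{\int_{[0,x]}(x-y)r(x-y)F(dy)-xr(x)\Big\}.\label{eq_id}
\end{align}
Put $x=x_n$, divide by $x_n\rho_n$, and split each integral at $y=x_n/2$.

In the first two integrals, the range $y\le x_n/2$ contributes at most $C\E[X\wedge x_n]/x_n\to0$. On the range $y>x_n/2$, the measures $yF(dy)/(x_n\rho_n)$ and $\bar F(y)dy/(x_n\rho_n)$ give bounded mass to unit intervals. After translation by $x_n$ they converge to $\ell\,dy$ and $a\kappa\,dy$. Since $\|r\|_*<\infty$ and $r$ has only countably many discontinuities, the first two terms tend to $2\ell\int r$ and $a\kappa\int r$.

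In the braces, the range $y>x_n/2$ contributes at most
\[
C\sum_{0\le j\le x_n/2}\frac{j+1}{x_n}\sup_{[j,j+1]}|r|\to0.
\]
What remains is
\[
\int_{[0,\infty)}\frac{1_{\{y\le x_n/2\}}(1-y/x_n)\,r(x_n-y)-r(x_n)}{\rho_n}\,F(dy).
\]
The integrand is bounded and tends to zero pointwise by (\ref{eq_flat}), so the integral tends to zero. Thus (\ref{eq_id}) gives $2\ell\int r=a\kappa\int r$. Since $\int r\ne0$, we obtain $\ell=a\kappa/2$.

\emph{Step 3: conclusion.} Suppose that $(1+y)^{3/2}F[y,y+1]$ is unbounded. Then
\[
H_n=\sup_{y\ge0}((1+y)\wedge n)^{3/2}F[y,y+1]
\]
is finite and tends to infinity. Choose $x_n$ at which the expression is at least $H_n/2$, and put $\rho_n=F[x_n,x_n+1]$. Then $x_n\to\infty$, $x_n^{3/2}\rho_n\to\infty$, and (\ref{eq_adm}) holds with $C=2$. So the sequences are admissible with $\kappa=0$, and $T_{x_n}F/\rho_n\to0$. This is impossible, because each of these measures gives mass one to $[0,1]$.

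Hence $F[y,y+1]\le C(1+y)^{-3/2}$. Every sequence $x_n\to\infty$ is then admissible with $\rho_n=x_n^{-3/2}$ and $\kappa=1$, which proves the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_SLA}]
Let $F\in\mathcal S_2(b)$. Lemmas \ref{lem_factor} and \ref{lem_transfer} give $R/p\to\lambda_2b+(\lambda_3/6)\int r$. By Lemma \ref{lem_shift},
\begin{equation}\label{eq_limit}
D_\alpha\to\frac{\lambda_2}{\lambda_1}b+\frac{\lambda_3}{6\lambda_1}\int_0^\infty r(x)dx.
\end{equation}

Conversely, let $D_\alpha\to c\in\R$. Propositions \ref{prop_dich}--\ref{prop_half} give $F\in\Lloc$. By Lemma \ref{lem_shift}(ii), $P(x<Z\le x+t)\sim\lambda_1t\,p(x)$, so $F\in\Sloc$ by (F3). By Lemma \ref{lem_shift}(iii), $R/p\to\lambda_1c$. Lemma \ref{lem_transfer} with $h=R$ and $W=1/Q$ shows that $r/p$ has a finite limit $2b$. Thus $F\in\mathcal S_2(b)$, and (\ref{eq_limit}) holds with $\int r=-\pi a^2$.

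If $a=0$, then $\E[X]<\infty$, and comparing (\ref{eq_limit}) with Proposition \ref{prop_mean} gives $b=\E[X]$. This is case (i).

If $a>0$, only the formula for $b$ remains to be proved. As $s\downarrow0$, we have $\varphi(s)\sim a\sqrt{\pi s}$ and $\int_0^\infty(1-e^{-sx})p(x)dx=\varphi(s)+O(s)$. Hence
\[
\frac{\varphi(s)^2-\pi a^2s}{s}=\int_0^\infty(1-e^{-sx})r(x)dx=(2b+o(1))\varphi(s).
\]
Dividing by $\varphi(s)+a\sqrt{\pi s}\sim2\varphi(s)$ gives $\varphi(s)/s-a\sqrt{\pi/s}\to b$. This is the first formula in (\ref{eq_half}).
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Asmussen, S., Foss, S. and Korshunov, D. (2003). Asymptotics for sums of random variables with local subexponential behaviour. \emph{J. Theoret. Probab.} 16, 489--518.
\item Asmussen, S., Kalashnikov, V., Konstantinides, D., Kl\"uppelberg, C. and Tsitsiashvili, G. (2002). A local limit theorem for random walk maxima with heavy tails. \emph{Statist. Probab. Lett.} 56, 399--404.
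\item B\"ocker, K. and Kl\"uppelberg, C. (2005). Operational VaR: a closed-form approximation. \emph{Risk} 18(12), 90--93.
\item B\"ocker, K. and Sprittulla, J. (2006). Operational VaR: meaningful means. \emph{Risk} 19(12), 96--98.
\item Chung, K. L. and Fuchs, W. H. J. (1951). On the distribution of values of sums of random variables. \emph{Mem. Amer. Math. Soc.} 6.
\item Degen, M., Lambrigger, D. D. and Segers, J. (2010). Risk concentration and diversification: second-order properties. \emph{Insurance Math. Econom.} 46, 541--546.
\item Deny, J. (1960). Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{S\'eminaire Brelot--Choquet--Deny} 4, expos\'e 5.
\item Embrechts, P., Goldie, C. M. and Veraverbeke, N. (1979). Subexponentiality and infinite divisibility. \emph{Z. Wahrsch. Verw. Gebiete} 49, 335--347.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.
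\item Foss, S. and Korshunov, D. (2007). Lower limits and equivalences for convolution tails. \emph{Ann. Probab.} 35, 366--383.
\item Geluk, J. L. (1996). Tails of subordinated laws: the regularly varying case. \emph{Stochastic Process. Appl.} 61, 147--161.
\item Gr\"ubel, R. (1987). On subordinated distributions and generalized renewal measures. \emph{Ann. Probab.} 15, 394--415.
\item Hern\'andez, L., Tejero, J., Su\'arez, A. and Carrillo-Men\'endez, S. (2012). Percentiles of sums of heavy-tailed random variables: beyond the single-loss approximation. arXiv:1203.2564.
\item Kato, T. (2017). Theoretical sensitivity analysis for quantitative operational risk management. \emph{Int. J. Theor. Appl. Finance} 20. arXiv:1104.0359.
\item Kato, T. (2018). Asymptotic analysis for spectral risk measures parameterized by confidence level. \emph{J. Math. Finance} 8. arXiv:1711.07335.
\item Kiefer, J. and Wolfowitz, J. (1956). On the characteristics of the general queueing process, with applications to random walk. \emph{Ann. Math. Statist.} 27, 147--161.
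\item Kl\"uppelberg, C. (1988). Subexponential distributions and integrated tails. \emph{J. Appl. Probab.} 25, 132--141.
\item Lin, J. (2012). Second order subexponential distributions with finite mean and their applications to subordinated distributions. \emph{J. Theoret. Probab.} 25, 834--853.
\item Omey, E. and Willekens, E. (1986). Second order behaviour of the tail of a subordinated probability distribution. \emph{Stochastic Process. Appl.} 21, 339--353.
\item Omey, E. and Willekens, E. (1987). Second order behaviour of distributions subordinate to a distribution with finite mean. \emph{Stochastic Models} 3, 311--342.
\item Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{J. Banking Finance} 26, 1443--1471.
\item Rudin, W. (1973). Limits of ratios of tails of measures. \emph{Ann. Probab.} 1, 982--994.
\item Sahay, A., Wan, Z. and Keller, B. (2007). Operational risk capital: asymptotics in the case of heavy-tailed severity. \emph{J. Operational Risk} 2(2).
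\item Watanabe, T. (2020). Second order subexponentiality and infinite divisibility. arXiv:2001.10671.
\end{list}

\end{document}
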